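# SECOND ORDER CONDITIONS FOR MULTIOBJECTIVE PROBLEMS THAT STRENGTHEN WITH SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

*Abstract.* – We sharpen the second order John type rule of Bigi and Castellani for finite dimensional multiobjective problems with inequality and equality constraints. No constraint qualification is assumed, and the gain concerns points where the gradients of the equality constraints are dependent. For twice differentiable functions we find a multiplier rule that implies every necessary condition for this class depending only on values, Jacobians and Hessians at the point. For $C^2$ functions we give an approximation condition with the same property. Neither remains the strongest for smoother functions. We prove a degree inequality, again involving only Jacobians and Hessians, which for each $r\ge3$ excludes for $C^r$ problems some derivatives that do occur at a minimum point of a $C^{r-1}$ problem. It separates $C^2$ problems from twice differentiable ones in the same way.

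*Keywords:* Second order necessary optimality conditions, John multipliers, abnormal points, topological degree, order of differentiability.

## 1. INTRODUCTION

Second order necessary conditions serve to discard stationary points that are not optimal. For twice differentiable multiobjective problems with inequalities and equalities, Bigi and Castellani [8, Theorem 4.2] extended the scalar rule of [6]: each descent direction admits a John multiplier whose Lagrangian has nonnegative second derivative in that direction. Later papers treated general ordering cones [10, 13], nonconvex constraint sets [7, 12] and multipliers independent of the direction [15].

When the gradients of the equality constraints are dependent, the rule holds whether or not the point is optimal. Informative conditions at such points have been obtained from 2-regularity [3, 5], from bounds on the index of the Hessian of the Lagrangian [2, 4] and, for vector problems too, in [11].

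In this paper a *second order condition* is any property of the values, Jacobians and Hessians of the functions at the given point. We call it *exact* for a class of functions if it holds precisely when some problem in that class, with those values and derivatives, has a local minimum there. An exact condition implies all second order conditions that are necessary for its class. We take this way of judging a condition from Gfrerer [10, 11], and we claim no novelty when the equality gradients are independent.

First, we prove a necessary condition for each order of differentiability, and we show that it is exact for twice differentiable functions and for $C^2$ functions.

Then, under the smoothness hypothesis of [8], we turn it into an exact John type rule. The abnormal multipliers depend continuously on the direction, and they are almost stationary wherever the second order inequality is not strict. Continuity alone gives a strictly weaker rule.

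In Section 5 we show that there is no strongest second order condition common to all smoothness classes. We prove an inequality between a signed count of directions and a sum of multiplicities, valid when the constraints have enough derivatives. Each additional derivative allows it to reject, in a suitable dimension, a point that satisfies *every* second order condition necessary for the preceding class. To our knowledge this phenomenon is new.

The Lyapunov–Schmidt reduction and the rescaling that we use are standard. Persistence of zeros under uniformly small perturbations is known to be a homotopy problem (see [9]); here the derivatives of the perturbation matter as well. The degree inequality is modelled on the classical bound for the Cauchy index of a rational function by its degree.

## 2. PRELIMINARIES

We write $\operatorname{ri}$ for the relative interior, $K^*$ for the nonnegative dual of a cone $K$, and $B^+$ for the Moore–Penrose inverse of a matrix $B$. We consider the following decreasing classes of maps defined near $\bar x\in\mathbb R^n$:

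- $\mathcal F_0$ consists of the continuous maps $\varphi$ with a second order Taylor expansion at $\bar x$, which defines $\nabla\varphi(\bar x)$ and $\nabla^2\varphi(\bar x)$;
- $\mathcal F_1$ consists of the differentiable maps whose Jacobian is differentiable at $\bar x$, that is, the twice differentiable ones;
- $\mathcal F_r$, for $r\ge2$, consists of the $C^r$ maps.

Let $K_0\subsetneq\mathbb R^\ell$ be a closed convex cone with nonempty interior, and let $f,g,h\in\mathcal F_0$ take values in $\mathbb R^\ell,\mathbb R^p,\mathbb R^m$. We study the problem

$$\min{}_{\operatorname{int}K_0}\ f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0. \tag{1}$$

A feasible point $\bar x$ is a *local vector minimum point* if no feasible $x$ near $\bar x$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}K_0$. We discard inactive inequalities and assume $\bar x=0$, $f(0)=0$, $g(0)=0$. The *data* of (1) are the Jacobians and Hessians at $0$. They are *admissible in $\mathcal F_r$* if some problem with the same data, and with functions in $\mathcal F_r$ vanishing at $0$, has a local vector minimum point at $0$.

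Set $F=(f,g)$, $K=K_0\times\mathbb R^p_+$, $A=\nabla F(0)$ and $B=\nabla h(0)$. The descent directions and the John multipliers form the cones

$$D=\{d: Ad\in-K,\ Bd=0\},\qquad \Lambda=\{\xi=(\eta,\mu)\in K^*\times\mathbb R^m: A^T\eta+B^T\mu=0\}.$$

Let $H_\xi=\eta\cdot\nabla^2F(0)+\mu\cdot\nabla^2h(0)$. The rule of [8], proved there for $K_0=\mathbb R^\ell_+$, reads

$$\text{for each } d\in D \text{ there is } \xi\in\Lambda\setminus\{0\} \text{ with } H_\xi(d,d)\ge0. \tag{2}$$

Its complementarity relations follow from $\xi\in\Lambda$ and $d\in D$.

The space $L=\ker B^T$ of *abnormal multipliers* lies in $\Lambda$ through $\mu\mapsto(0,\mu)$. We have $\Lambda=\Lambda_0+L$, where $\Lambda_0=\{(\eta,\mu)\in\Lambda:\mu\perp L\}$. Every nonzero element of $\Lambda_0$ has $\eta\ne0$. Let $\Pi$ be the orthogonal projection onto $L$, and put

$$E=\operatorname{span}D,\qquad Q(x)=\Pi\nabla^2h(0)(x,x).$$

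Finally, let $U$ be the set of nonzero $d\in\operatorname{ri}D$ for which the system

$$A\big(w-B^+\nabla^2h(0)(d,d)\big)+\nabla^2F(0)(d,d)\in-\operatorname{int}K,\qquad w\in\ker B, \tag{3}$$

has a solution $w$. It is an open cone in $E$.

**LEMMA 2.1:** *A nonzero $d\in\operatorname{ri}D$ belongs to $U$ if and only if $H_\xi(d,d)<0$ for all $\xi\in\Lambda_0\setminus\{0\}$.*

*Proof:* By separation, (3) is impossible exactly when some nonzero $\eta\in K^*$ is nonnegative on its left-hand side for all $w\in\ker B$. This forces $A^T\eta\perp\ker B$, that is, $A^T\eta+B^T\mu=0$ for a unique $\mu\perp L$. For any such $\xi=(\eta,\mu)$, the value of $\eta$ on the left-hand side is $H_\xi(d,d)$. $\square$

The *multiplicity* of a $C^\infty$ map $\gamma$ at a zero is the dimension of the algebra of real formal power series at that point, modulo the ideal generated by the components of $\gamma$. It is classical that it bounds the number of zeros of nearby maps (see [1]). We need to know how many derivatives this requires.

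**LEMMA 2.2:** *Let $\gamma$ have finite multiplicity $\nu$ at $0$, and let $\gamma_j\to\gamma$ in $C^\nu$ near $0$. Then the maps $\gamma_j$ cannot each have $\nu+1$ distinct zeros, all tending to $0$.*

*Proof:* We use Kergin interpolation [14, 16]: if $u$ is $C^\nu$ on a ball containing $y_0,\dots,y_\nu$, then the polynomial

$$\sum_{k=0}^\nu\int_{\Delta_k}\nabla^ku\Big(y_0+\sum_{i=1}^ks_i(y_i-y_0)\Big)(y-y_0,\dots,y-y_{k-1})\,ds,$$

where $\Delta_k=\{s\in\mathbb R^k_+:\sum s_i\le1\}$, agrees with $u$ at these points.

Suppose that such zeros exist. Among the polynomials of degree at most $\nu$, those vanishing at the chosen zeros of $\gamma_j$ form a subspace $I_j$ of codimension $\nu+1$. Along a subsequence, $I_j$ tends to a subspace $I$ of the same codimension.

For each polynomial $q$ and each component $\gamma^i$, the interpolant of $q\gamma^i_j$ lies in $I_j$. By the formula, it tends to the Taylor polynomial of degree $\nu$ of $q\gamma^i$. Hence $I$ contains the truncation of the ideal of $\gamma$. The multiplicity is then at least $\nu+1$, a contradiction. $\square$

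We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $]-1,1[$. We also use a consequence of partitions of unity: if a requirement holds, locally uniformly, for all small positive values of a parameter, then it is met by a continuous positive choice of that parameter.

## 3. NECESSARY OPTIMALITY CONDITIONS WITHOUT REGULARITY

**DEFINITION 3.1:** *Let $r\ge1$. The data satisfy condition $(A_r)$ if there is a continuous map $(d,t)\mapsto G_t(d)$ from $U\times\,]0,1]$ to $L$, with each $G_t$ of class $C^r$, such that on every closed ball $M\subset U$:*

- *$G_t\to Q$ in the $C^r$ norm as $t\downarrow0$;*
- *$G_t$ has no zero for all sufficiently small $t$.*

*For $r=1$, "of class $C^1$" is replaced by "locally Lipschitz", and the norm is the supremum norm plus the Lipschitz constant.*

For every $r$ this is a second order condition, since it involves only $U$, $L$ and $Q$.

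**THEOREM 3.1:** *Let $r\ge1$, $f,g\in\mathcal F_0$ and $h\in\mathcal F_r$. If $0$ is a local vector minimum point of (1), then $(A_r)$ holds.*

*Proof:* The map $R(x)=h(x)-Bx$ has Lipschitz constant $O(\tau)$ on the ball of radius $\tau$. By the contraction principle, for small $x\in\ker B$ the equation $s=-B^+R(x+s)$ has a unique small solution $s(x)$. It has Lipschitz constant $O(\tau)$ for $|x|\le\tau$, and

$$h(x+s(x))\in L,\qquad s(x)=-\tfrac12B^+\nabla^2h(0)(x,x)+o(|x|^2). \tag{4}$$

For $r\ge2$ it is $C^r$, by the implicit function theorem. After multiplying $h$ and $s$ by cut-off functions equal to $1$ near $0$, we may regard them as globally defined.

System (3) is open in $d$ and convex in $w$, so a partition of unity gives a $C^\infty$ solution $w(d)$ on $U$. Define

$$X=td+\tfrac12t^2w(d),\qquad x_t(d)=X+s(X),\qquad G_t(d)=2t^{-2}\,\Pi h(x_t(d)).$$

Since $\Pi B=0$, the maps $2t^{-2}\Pi h(t\,\cdot)$ tend to $Q$ on bounded sets, in the norm of Definition 3.1. In the same norm $t^{-1}s(t\,\cdot)\to0$, so $x_t/t$ tends to the identity on each closed ball $M\subset U$. By composition, $G_t\to Q$ on $M$.

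Let $z(d)$ be the left-hand side of (3) at $w(d)$. By (4),

$$F(x_t(d))=tAd+\tfrac12t^2z(d)+o(t^2)$$

uniformly on $M$. Here $Ad\in-K$, and $z(M)$ is a compact subset of $-\operatorname{int}K$. Hence $F(x_t(d))\in-\operatorname{int}K$ for all $d\in M$ and small $t$. If $G_t(d)=0$, then (4) gives $h(x_t(d))=0$. For small $t$ this contradicts minimality. $\square$

**COROLLARY 3.1:** *Condition $(A_1)$ implies (2).*

*Proof:* If $L\ne\{0\}$, take any nonzero $\mu\in L$ with a suitable sign. If $L=\{0\}$, condition $(A_1)$ says that $U=\emptyset$. Lemma 2.1 then gives a unit multiplier for each nonzero $d\in\operatorname{ri}D$, and limits give one for each nonzero $d\in D$. Any of them serves for $d=0$. Finally, if $D=\{0\}$, then (3) is impossible for $d=0$, and the separation argument of Lemma 2.1 gives $\Lambda\ne\{0\}$. $\square$

**THEOREM 3.2:** *Let $r\in\{1,2\}$. The data are admissible in $\mathcal F_r$ if and only if $(A_r)$ holds. In that case the functions can be chosen $C^\infty$ away from $0$, and such that no feasible $x\ne0$ near $0$ has $f(x)\in-K_0$.*

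*Proof:* By Theorem 3.1, only the construction is needed. Fix $e\in\operatorname{int}K$ and $d_0\in\operatorname{ri}D$ with $|d_0|\le1$. Put

$$M_\varepsilon=\{d+\varepsilon d_0:\ d\in D,\ |d|=1,\ H_\xi(d,d)\le-\sqrt\varepsilon\,\eta\cdot e\ \text{ for all }\xi=(\eta,\mu)\in\Lambda_0\}.$$

By compactness, $\eta\cdot e\ge c|\xi|$ on $\Lambda_0$ for some $c>0$. The shift by $\varepsilon d_0$ changes $H_\xi(d,d)$ by $O(\varepsilon)|\xi|$. Lemma 2.1 therefore gives $\varepsilon_1\in\,]0,1[$ such that $M_\varepsilon\subset U$ for $0<\varepsilon\le\varepsilon_1$. The graph of $\varepsilon\mapsto M_\varepsilon$ over a compact interval is compact.

Choose cut-off functions $\kappa_\varepsilon$, smooth in $(d,\varepsilon)$ and equal to $1$ on $M_\varepsilon$, whose supports lie in a compact subset of $U$ locally in $\varepsilon$. Then choose a continuous $t(\varepsilon)>0$ so small that

$$Y_\varepsilon=\kappa_\varepsilon\,(G_{t(\varepsilon)}-Q),$$

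extended by zero to $E$, has norm at most $\varepsilon$, and $Q+Y_\varepsilon$ has no zero on $M_\varepsilon$.

We can make $Y$ smooth in $(d,\varepsilon)$, with $C^r$ norm in $d$ at most $2\varepsilon$. Indeed, for each $\varepsilon'$, a fine enough mollification $Y'$ of $Y_{\varepsilon'}$ satisfies $|Y'-Y_\varepsilon|<|Q+Y_\varepsilon|$ on $M_\varepsilon$ for all $\varepsilon$ near $\varepsilon'$. Patching these mollifications by a smooth partition of unity in $\varepsilon$ preserves this inequality, and hence the absence of zeros.

With $\Pi_E$ the orthogonal projection onto $E$, put

$$\rho(x,\varepsilon)=(Q+Y_\varepsilon)(\Pi_Ex+\varepsilon d_0)-Q(\Pi_Ex)\in L.$$

Then $\rho(\cdot,\varepsilon)\to0$ in $C^r$ on bounded sets. For $x\neq0$ define

$$\begin{aligned}F_\varepsilon(x)&=Ax+\tfrac12\nabla^2F(0)(x,x)+\tfrac12\sqrt\varepsilon\,|x|^2e,\\ h_\varepsilon(x)&=Bx+\tfrac12\nabla^2h(0)(x,x)+\tfrac12|x|^2\rho(x/|x|,\varepsilon).\end{aligned}$$

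Let $\varepsilon_i=\varepsilon_1/i$. We claim that for each $i$ there is $\tau_i>0$ such that the system

$$F_\varepsilon(x)\in-K,\qquad h_\varepsilon(x)=0,\qquad 0<|x|\le\tau_i,\qquad\varepsilon\in[\varepsilon_{i+1},\varepsilon_i] \tag{5}$$

is impossible. Otherwise there are solutions $x_j\to0$, with $x_j/|x_j|\to d$ and parameters tending to some $\varepsilon>0$. Division by $|x_j|$ shows that $d\in D$. Applying $\xi\in\Lambda_0$ cancels the linear terms and $\rho$, so division by $|x_j|^2$ gives $d+\varepsilon d_0\in M_\varepsilon$. Applying $\Pi$ to the equation gives, in the same way, $(Q+Y_\varepsilon)(d+\varepsilon d_0)=0$. This contradiction proves the claim.

Choose $t_i\downarrow0$ with $t_i\le\tau_i$. On $[t_{i+1},t_i]$ let $\varepsilon(t)$ pass from $\varepsilon_{i+1}$ to $\varepsilon_i$ by a fixed smooth step function of $\log(t/t_{i+1})/\log(t_i/t_{i+1})$. Put $\varepsilon(t)=\varepsilon_1$ for $t\ge t_1$. By taking $t_i/t_{i+1}$ large, we make $t|\varepsilon'(t)|+t^2|\varepsilon''(t)|$ as small as we wish on the $i$-th interval.

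Now substitute $\varepsilon=\varepsilon(|x|)$ in $F_\varepsilon$ and $h_\varepsilon$. The derivatives of $\rho$ and $\sqrt\varepsilon$ up to order two are bounded on the unit sphere for $\varepsilon\in[\varepsilon_{i+1},\varepsilon_i]$. So, for large enough ratios, the terms added to the Taylor polynomials have derivatives of order $j\le r$ that are $o(|x|^{2-j})$. The resulting functions, set equal to zero at $0$, belong to $\mathcal F_r$ and have the given data. The impossibility of (5) gives the required minimality. $\square$

## 4. AN EXACT JOHN TYPE RULE

By Lemma 2.1, each nonzero direction of $\operatorname{ri}D$ outside $U$ has a multiplier in $\Lambda_0$ satisfying (2). On $U$, rule (2) asks only for an abnormal multiplier with the right sign. The next theorem says exactly how much more is true for twice differentiable functions.

**THEOREM 4.1:** *The data are admissible in $\mathcal F_1$ if and only if there is a continuous map $\mu:U\times\,]0,1]\to L$, with $|\mu|=1$, such that for each $(d,\varepsilon)$ at least one of the following holds:*

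*(i) $H_{\mu(d,\varepsilon)}(d,d)>0$;*

*(ii) $|H_{\mu(d,\varepsilon)}(d,v)|\le\varepsilon|v|$ for all $v\in E$.*

*Such a map exists whenever $0$ is a local vector minimum point of (1) with $f,g\in\mathcal F_0$ and $h\in\mathcal F_1$.*

*Proof:* By Theorems 3.1 and 3.2, it suffices to show that $\mu$ exists if and only if $(A_1)$ holds. Let $J=J(d):E\to L$ be the derivative of $Q|_E$ at $d$. For $\mu\in L$ and $v\in E$,

$$H_\mu(d,d)=\mu\cdot Q(d),\qquad 2H_\mu(d,v)=\mu\cdot Jv.$$

By the spectral calculus, define

$$P=\chi(JJ^T/\varepsilon^2),\qquad N=J^T\psi_\varepsilon(JJ^T),\qquad\text{where }\psi_\varepsilon(s)=\frac{1-\chi(s/\varepsilon^2)}{s},\quad\psi_\varepsilon(0)=0.$$

These operators depend continuously on $(d,\varepsilon)$. Both $P$ and $I-P$ are positive semidefinite, $JN=I-P$, and

$$|J^Ty|\le\varepsilon|y|\ \text{ on }\operatorname{Im}P,\qquad|J^Ty|\ge\tfrac\varepsilon2|y|\ \text{ on }\operatorname{Im}(I-P). \tag{6}$$

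*Suppose that $(A_1)$ holds.* For $z\in L$ put $\Psi(z)=G_t(d-Nz)+(I-P)z$. Since $Q$ is quadratic,

$$\Psi(z)=Q(d)+Q(Nz)+(G_t-Q)(d-Nz).$$

Let $\delta=\varepsilon/(16(1+\|J\|))$. Choose a continuous $\tau(d,\varepsilon)>0$ so small that, on the ball $|z|\le3\tau$, we have $d-Nz\in U$ and $Q(Nz)$ has Lipschitz constant at most $\delta/2$. Then choose a continuous $t(d,\varepsilon)>0$ so small that, on this ball, $G_t(d-Nz)\ne0$, the map $\Psi$ has Lipschitz constant at most $\delta$, and $|\Psi(0)-Q(d)|\le\delta\tau$.

If $|Q(d)|\le2\tau$, then $\Psi$ is a contraction of the ball into itself. Its fixed point $z$ depends continuously on $(d,\varepsilon)$ and satisfies

$$|z-Q(d)|\le4\delta\tau,\qquad Pz=G_t(d-Nz)\ne0.$$

Put $y=Pz/|Pz|$. From (6) and $y\cdot z\ge0$ we get

$$|J^Ty|\le\varepsilon,\qquad y\cdot Q(d)\ge-4\delta\tau.$$

Let $\alpha$ be the point of $[0,1]$ nearest to $|Q(d)|/\tau-1$, and set

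$$\mu'=(1-\alpha)y+\alpha\,Q(d)/|Q(d)|,$$

omitting any term whose coefficient is zero. This map is continuous on $U\times\,]0,1]$. It never vanishes, because $y\cdot Q(d)/|Q(d)|\ge-4\delta>-1$ when $0<\alpha<1$.

If $\mu'\cdot Q(d)\le0$, then $\alpha\le4\delta\le1/4$. In that case $|\mu'|\ge1/2$ and $|J^T\mu'|\le\varepsilon+4\delta\|J\|\le2\varepsilon$. Thus $\mu'/|\mu'|$ satisfies (i), or satisfies (ii) with $2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ gives the required map.

*Conversely, suppose that $\mu$ exists.* Put $\mu_1=\mu(d,\varepsilon')+Q(d)$, with $\varepsilon'$ to be chosen. If $\mu_1\cdot Q(d)\le0$, then (i) fails at $(d,\varepsilon')$, and (ii) gives

$$|Q(d)|^2\le\varepsilon'|d|,\qquad|J^T\mu(d,\varepsilon')|\le2\varepsilon'.$$

So a sufficiently small continuous choice $\varepsilon'(d,\varepsilon)>0$ ensures that, at every $(d,\varepsilon)$,

$$\mu_1\cdot Q(d)>0\qquad\text{or}\qquad\Big(|Q(d)|<\tfrac12\varepsilon^4\ \text{ and }\ |J^T\mu_1|<\tfrac\varepsilon2|\mu_1|\Big). \tag{7}$$

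Condition (7) is open, so by approximation we may assume that $\mu_1$ is $C^\infty$. Choose a continuous $c(\varepsilon)>0$ tending to zero so fast that $c(\varepsilon)\mu_1(\cdot,\varepsilon)\to0$ in $C^1$ on compact subsets of $U$. Define

$$\beta=\chi(|Q|^2/\varepsilon^6)\,\chi(|PQ|^2/\varepsilon^8),\qquad G_\varepsilon=(I-\beta P)Q+c(\varepsilon)\mu_1.$$

Suppose that $G_\varepsilon(d)=0$. Since $I-\beta P$ is positive semidefinite, $\mu_1\cdot Q(d)\le0$. The second alternative of (7) then holds, so $\beta=1$ and $\mu_1\in\operatorname{Im}(I-P)$. Now (6) contradicts (7). Hence $G_\varepsilon$ has no zero in $U$.

It remains to show that $\beta PQ\to0$ in $C^1$ on bounded sets. By Fourier inversion, $\chi$ is a smooth function with bounded derivative on symmetric matrices. Thus $\nabla P=O(\varepsilon^{-2})$. Where $|Q|\le\varepsilon^3$, (6) gives

$$\nabla(PQ)=PJ+(\nabla P)Q=O(\varepsilon).$$

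On this region $\chi(|PQ|^2/\varepsilon^8)PQ$ therefore has derivative $O(\varepsilon)$, and its size is at most $\varepsilon^4$. The remaining factor $\chi(|Q|^2/\varepsilon^6)$ is supported in this region and has derivative $O(\varepsilon^{-3})$. The $C^1$ norm of $\beta PQ$ is thus $O(\varepsilon)$, and $(A_1)$ holds. $\square$

For fixed $d\in U$, every limit point of $\mu(d,\varepsilon)$ as $\varepsilon\downarrow0$ satisfies (2). At zeros of $Q$ we obtain more.

**COROLLARY 4.1:** *Suppose that the data are admissible in $\mathcal F_1$. Let $Z\subset U$ be a compact set on which $Q$ vanishes and $J$ has constant rank. Then there is a continuous map $\mu:Z\to L$, with $|\mu|=1$, such that $H_{\mu(d)}(d,v)=0$ for all $d\in Z$ and $v\in E$.*

*Proof:* Only (ii) can hold on $Z$. There the nonzero singular values of $J$ are bounded away from zero, and the orthogonal projection onto $\ker J^T$ is continuous. For a small fixed $\varepsilon$, the projection of $\mu(d,\varepsilon)$ is therefore nonzero, and we normalize it. $\square$

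When $Z$ is a single point, this is a condition of Avakov's type [5].

## 5. NECESSARY OPTIMALITY CONDITIONS WITH SMOOTHER CONSTRAINTS

We now derive a numerical test from $(A_r)$. Suppose that $k=\dim L\ge2$, and orient $L$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^k$ and $\mathbb S$ its boundary.

Take a $C^\infty$ map $\psi:\mathbb B\to U$ and a line $V\subset L$ through the origin. Put $\varphi=Q\circ\psi|_{\mathbb S}$. We call $(\psi,V)$ a *test of order $r$* if $\varphi^{-1}(V)$ is finite and:

- at each point $a$ of $Z_1=\varphi^{-1}(V\setminus\{0\})$, the map $\varphi/|\varphi|$ is a local diffeomorphism into the unit sphere of $L$, with orientation sign $\operatorname{sgn}(a)$;
- at each point $a$ of $Z_0=\varphi^{-1}(0)$, the map $\mathbb S\to L/V$ induced by $\varphi$ has multiplicity $\nu(a)\le r$.

**THEOREM 5.1:** *Let $r\ge1$, $f,g\in\mathcal F_0$, $h\in\mathcal F_r$ and $\dim L\ge2$. If $0$ is a local vector minimum point of (1), then every test of order $r$ satisfies*

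$$\Big|\sum_{a\in Z_1}\operatorname{sgn}(a)\Big|\le\sum_{a\in Z_0}\nu(a). \tag{8}$$

*Proof:* Apply Theorem 3.1, mollify $G_t-Q$ near $\psi(\mathbb B)$, and compose the resulting approximations of $Q$ with $\psi$. This gives $C^\infty$ maps $\varphi_j:\mathbb B\to L\setminus\{0\}$ that tend to $\varphi$ in $C^r(\mathbb S)$. The restriction of $\varphi_j/|\varphi_j|$ to $\mathbb S$ has degree zero.

Let $e$ be a unit vector of $V$. By Sard's theorem, there are unit vectors $e_j\to e$ such that $e_j$ and $-e_j$ are regular values of this restriction. The orientation signs at the points of

$$T_j=\{a\in\mathbb S:\varphi_j(a)\in\mathbb Re_j\}$$

thus add up to zero.

The sets $T_j$ accumulate only on $Z_0\cup Z_1$. For large $j$, by $C^1$ convergence, $T_j$ has exactly one point near each $a\in Z_1$, and its sign is $\operatorname{sgn}(a)$.

Choose rotations $O_j\to I$ with $O_je_j=e$. Then $T_j$ is the zero set on $\mathbb S$ of $O_j\varphi_j$ modulo $V$. Since $\nu(a)\le r$, Lemma 2.2 shows that, for large $j$, it has at most $\nu(a)$ points near each $a\in Z_0$. Their signs must cancel those coming from $Z_1$, which proves (8). $\square$

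If $Z_0$ is empty, (8) is the familiar vanishing of a degree, which needs no control of derivatives. Otherwise the smoothness assumption is essential.

**THEOREM 5.2:** *For each $r\ge1$ and each cone $K_0$ as in Section 2, there are data in dimension $n=2r+3$ that are admissible in $\mathcal F_{r-1}$ and violate (8) for a test of order $r$. They satisfy every second order condition necessary for $\mathcal F_{r-1}$, but are not admissible in $\mathcal F_r$.*

*Proof:* The variables are $\sigma\in\mathbb R$ and $z=b+iu,\ \omega,\ \zeta_1,\dots,\zeta_{r-1}\in\mathbb C$. Write $\zeta_0=z$, fix $e_0\in\operatorname{int}K_0$, and let

$$f=-\sigma e_0,\qquad g=(b-2\sigma,\ -b-2\sigma),$$

$$h=(\sigma\omega-uz,\ \ \sigma\zeta_1-\zeta_0\omega,\ \dots,\ \sigma\zeta_{r-1}-\zeta_{r-2}\omega,\ \ \zeta_{r-1}\omega)\in\mathbb C^{r+1}.$$

For $r=1$ this means $h=(\sigma\omega-uz,\ z\omega)$. Here $B=0$, $L=\mathbb C^{r+1}$ and $Q=2h$. The unit vector in the $\sigma$ direction solves (3), so $U=\{|b|<2\sigma\}$.

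*Failure of (8).* Given $(y,z)$ in the unit ball of $\mathbb C^r\times\mathbb C$, set $\sigma=1$, $\omega=uz+y_0$ and $\zeta_j=\zeta_{j-1}\omega+y_j$ for $1\le j<r$. This defines a polynomial map $\psi:\mathbb B\to U$ with

$$h(\psi(y,z))=(y,q(y,z)),\qquad q(0,z)=u^rz^{r+1}.$$

Take $V=\{0\}\times i\mathbb R$. The points of $\varphi^{-1}(V)$ are given by

$$y=0,\qquad z=e^{i\vartheta},\qquad\sin^r\vartheta\,\cos((r+1)\vartheta)=0.$$

The set $Z_1$ consists of the $2r+2$ zeros of the cosine. Along the circles $y=0$, use the coordinates $(y,\vartheta)$ on $\mathbb S$ and $(y/|q|,\arg q)$ on the target sphere. At each point of $Z_1$ the Jacobian is block triangular, with diagonal blocks $|q|^{-1}I$ and $r+1$. All these points are therefore regular and have the same sign.

The set $Z_0$ consists of the two points $\vartheta_0=0,\pi$. At each, the ideal is generated by the real components of $y$ and by $(\vartheta-\vartheta_0)^r$, so the multiplicity is $r$. Inequality (8) would read $2r+2\le2r$, which is false.

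*Admissibility in $\mathcal F_{r-1}$.* The $C^\infty$ function

$$R(b,v,\delta)=\chi(b^2/16)\Big[\big(v^r+i\chi(v^2)\big)\big(b+i\delta v-3\chi(v^2)\big)^{r+1}-v^r(b+i\delta v)^{r+1}\Big]$$

vanishes unless $|b|\le4$ and $|v|\le1$. For $\sigma,\delta>0$, let $h^\delta$ be obtained by adding

$$\sigma^2\delta^rR\big(b/\sigma,\ u/(\delta\sigma),\ \delta\big)$$

to the last component of $h$.

Suppose that $\sigma>0$, $|b|\le2\sigma$, and the first $r$ components of $h^\delta$ vanish. With $v=u/(\delta\sigma)$, the last component then equals

$$\sigma^2\delta^r\big(v^r+i\chi(v^2)\big)\big(b/\sigma+i\delta v-3\chi(v^2)\big)^{r+1}.$$

The first bracket never vanishes. The second vanishes only if $v=0$ and $b=3\sigma$, which is excluded. Hence $h^\delta$ has no zero with $\sigma>0$ and $|b|\le2\sigma$.

Now take $\delta=\sigma^r$. That is, add to the last component of $h$ the function

$$\rho=\sigma^{r^2+2}R\big(b/\sigma,\ u/\sigma^{r+1},\ \sigma^r\big)\quad(\sigma>0),\qquad\rho=0\quad(\sigma\le0).$$

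Every feasible point of the new problem has $\sigma=0$, so $0$ is a vector minimum point.

For $0<\sigma\le1$, each differentiation of $\rho$ costs at most a factor $\sigma^{-(r+1)}$. The derivatives of order $j\le r-1$ are thus $O(\sigma^{r^2+2-j(r+1)})=O(\sigma^3)$. Consequently $\rho$ is of class $C^{r-1}$. Moreover $\rho=O(|x|^3)$, and $\nabla\rho=O(|x|^3)$ if $r\ge2$. In every case $\rho\in\mathcal F_{r-1}$, and the data are unchanged. $\square$

*Remark 5.1:* Take $r=1$. The unit multipliers $\mu=h^\delta/|h^\delta|$ are continuous on $U\times\,]0,1]$ and satisfy $H_\mu(d,d)\ge-c\delta|d|^2$ for a constant $c$. Yet the rule of Theorem 4.1 fails, since the data are not admissible in $\mathcal F_1$. That rule is therefore strictly stronger than a continuous choice of multipliers satisfying (2) up to an arbitrarily small error.

*Remark 5.2:* For $r\ge3$, these data satisfy all second order conditions that are necessary for $C^2$ problems. For $r=1,2$ they also escape the usual tests. No zero of $h$ in $U$ is regular. The index conditions of [2, 4] require nonnegativity on a subspace whose codimension may be as large as the number of constraints minus one, which here equals $n$.

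*Remark 5.3:* Equality in (8) occurs for polynomial problems. Put $\zeta_0=\sigma$ instead of $z$. Then $q(0,z)=(uz)^r$, and both sides of (8) equal $2r$. Subtract $i\sigma^3$ from the first component of $h$, which leaves the data unchanged. A feasible point with $\sigma>0$ would have $\operatorname{Im}(\sigma\omega)=u^2+\sigma^3>0$. Then $\omega$ and all the $\zeta_j$ would be nonzero, contrary to the last equation. So $0$ is a vector minimum point.

## 6. CONCLUDING REMARKS

For twice differentiable problems of the form (1), Theorem 4.1 extracts all the necessary information contained in the Jacobians and Hessians. Theorem 5.2 shows that the mere existence of further derivatives yields more, although their values are never used. We have not treated abstract set constraints.

The results bear on the two questions that close [8]. They hold for every closed convex ordering cone with nonempty interior, other than the whole space. Also, by the last assertion of Theorem 3.2, no second order necessary condition for $\mathcal F_1$ or $\mathcal F_2$ distinguishes Pareto minima from weak Pareto minima.

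Some questions remain open. We have proved exactness only for $r=1,2$, and an exact rule in multiplier form only for $r=1$. What are the exact conditions for $r\ge3$? The dimension in Theorem 5.2 grows with $r$. In a fixed dimension, do the sets of admissible data stop decreasing after finitely many steps?
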